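# Three Inapproximable Extensions of Time-Bounded Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Vialard and Ouaknine proved that the value of a time-bounded weighted timed game can be approximated to any precision. We show that this fails under each of three small changes: Min may set a clock to a value of her choice in [0,1]; a single delay per play is drawn uniformly at random; or the bound applies only to the time spent in locations of non-zero weight.

In each case, with a fixed number of clocks and values known to lie in [0,1], no algorithm achieves any precision ε < 1/2. In the first and third cases, our games still have value functions that are Lipschitz-continuous on regions where they are finite. Value iteration still converges for them, but for some of them at no computable speed.

## 1 Introduction

Weighted timed games (WTGs) are played on timed automata [2] whose locations and transitions carry weights. Player Min tries to reach a goal at low cost, and player Max opposes her. The least cost that Min can guarantee, taken as an infimum, is the value of the game.

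Bouyer, Jaziri and Markey [6] proved that comparing the value with a threshold is undecidable. Bounding time does not help. Brihaye et al. [8] showed this for the existence of a strategy meeting a threshold, Guilmant et al. [12] for the value of two-clock games, and Akshay et al. [1] for stochastic timed games. These reductions leave no fixed gap between positive and negative instances, so they do not exclude approximation.

Guilmant and Ouaknine [11] showed that approximation is impossible with unbounded time and weights of both signs. It is possible for almost-divergent games [6, 9], and Vialard and Ouaknine [17] recently proved it possible for time-bounded games. They first show that the value function is Lipschitz-continuous, so that value iteration converges, and then bound the speed of convergence. They hope that their techniques will help with non-negative weights, where the value limits the time spent in locations of positive weight.

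In this paper, we show that their theorem cannot be extended in any of the following directions.

1. **Updates.** The time bound is 1, but Min may set a clock to any value in [0,1]. Such updates are compatible with the region construction [4].
2. **One random delay.** The time bound is 2, but the last delay of a play may be drawn uniformly at random, as in stochastic timed games [5].
3. **Bounded weighted time.** The game is an ordinary WTG with location weights 0 and 1, and every run spends at most one time unit in locations of weight 1.

In each case we build games with values in [0,1] for which no algorithm guarantees a better precision than the constant answer 1/2. The third case gives a negative answer to the question of [17] on non-negative weights, even when the bound suggested there holds for every run.

**Structure of the article.** Section 3 extends Lipschitz continuity and convergence to directions 1 and 3, for non-negative weights and bounded clocks. Section 4 proves the lower bounds. Full proofs are in the appendix.

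The usual reductions let Min simulate a counter machine while Max checks her moves [7]. To obtain a fixed gap, one would like to amplify a small error into a large cost. Lipschitz continuity forbids this. We therefore let Min make errors, and use a simulation that stays correct when every step is wrong by a constant factor.

The simulation rests on the folklore fact that the height of a tower of exponentials hardly depends on its base. We also borrow clock wrapping from [13] and automorphisms of time from [3]. Repeating a contest between tiny quantities is reminiscent of Freivalds' technique for probabilistic automata [10].

**Disclosure:** this article was written by an AI system.

## 2 Definitions

### 2.1 Weighted timed games

We use the turn-based model of [17]. A **WTG** has finitely many clocks and locations. Each location belongs to Min or to Max, and some are goals. A transition has a guard, which is a conjunction of comparisons of clocks with natural numbers, and resets a set of clocks. Locations and transitions have integer weights, given by a function $w$.

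In a configuration $(\ell,\nu)$, the owner of $\ell$ chooses a delay $\delta\ge0$ and a transition $t$ whose guard holds at $\nu+\delta$. This move has weight $\delta\,w(\ell)+w(t)$. The weight of a play that reaches a goal is the sum of the weights of its moves. An infinite play has weight $+\infty$. The **value** $\mathsf{Val}(\ell,\nu)$ is the infimum, over strategies of Min, of the supremum of the weights of the resulting plays.

Each game has an initial configuration $(\ell_0,\mathbf 0)$, whose value is the value of the game. We consider only configurations reachable from it, and require them to be free of deadlocks.

A game has **time bound** $\mathcal T$ if every run from the initial configuration lasts at most $\mathcal T$ time units. It has **bounded clocks** if some constant bounds all clock values along these runs. Two valuations are in the same **region** if their integer parts agree and their fractional parts, together with 0, are ordered in the same way.

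### 2.2 Three extensions

An **update** $x:\le1$, on a transition of Min, sets the clock $x$ to a value in $[0,1]$ that she chooses.

In a **random location**, the delay is drawn uniformly among those that enable a transition. In our games this set has finite positive measure, almost every such delay enables exactly one transition, and that transition enters a goal. The move is charged its expected weight.

The **weighted time** of a game is at most $\mathcal T$ if every run from the initial configuration spends at most $\mathcal T$ time units in locations of non-zero weight.

**Definition 1.** We consider three classes of games with bounded clocks.

| Class | Added feature | Bound | Location weights | Transition weights | Clocks |
|---|---|---|---|---|---|
| $\mathsf{Upd}$ | updates | time bound 1 | 0 or 1 | 0 | 13 |
| $\mathsf{Rnd}$ | at most one random delay per play | time bound 2 | 0 | 0 or 1 into a goal, otherwise 0 | 46 |
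| $\mathsf{Wgt}$ | none | weighted time at most 1 | 0 or 1 | 0 | 14 |

### 2.3 Value iteration algorithm

Consider a game without random locations, and a function $f$ on configurations. Let $F(f)$ be 0 on goals. Elsewhere, let it be the infimum (for Min) or supremum (for Max), over all moves, of the weight of the move plus $f$ at its target.

Let $\mathsf{opt}_0$ be 0 on goals and $+\infty$ elsewhere, and let $\mathsf{opt}_{k+1}=F(\mathsf{opt}_k)$. Then $\mathsf{opt}_k$ is the value when Min must finish within $k$ moves. Hence $\mathsf{opt}_k\ge\mathsf{opt}_{k+1}\ge\mathsf{Val}$.

## 3 Continuity of the value function in bounded weighted time

**Theorem 2 (Lipschitz continuity and convergence).** *Consider a WTG, possibly with updates, with $d$ bounded clocks, non-negative weights and weighted time at most $\mathcal T$. Let $w_{\max}$ be its largest location weight.*

1. *On the reachable configurations with a given location and region, each of $\mathsf{Val}$ and $\mathsf{opt}_k$ is either identically $+\infty$ or Lipschitz-continuous, with slope at most $2\mathcal T w_{\max}d$ for the norm $\|\cdot\|_\infty$.*
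2. *The sequence $\mathsf{opt}_k$ converges to $\mathsf{Val}$, uniformly on the reachable configurations of finite value.*

*Proof idea.* A periodic deformation of time maps runs to runs. If a run collected weight in the same part of the period more than $\mathcal T$ times, stretching that part would violate the bound. Hence a small deformation changes the weight only a little. See Appendix A. ∎

A real $\alpha$ is **right-c.e.** if the set of rationals greater than $\alpha$ is computably enumerable.

**Corollary 3.** *Every finite value of a game in $\mathsf{Upd}$ or $\mathsf{Wgt}$ is a right-c.e. real in $[0,1]$.*

*Proof.* Finite plays have weight in $[0,1]$. By Theorem 2, the value is less than a rational $q$ if and only if $\mathsf{opt}_k(\ell_0,\mathbf 0)<q$ for some $k$. For each $k$, this is a sentence of the decidable theory of $(\mathbb R,+,<,1)$. ∎

## 4 Inapproximability of the value

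Our main results are the following.

**Theorem 4 (No precision below 1/2).** *Fix $0<\gamma<1/2$ and one of the classes $\mathsf{Upd}$, $\mathsf{Rnd}$, $\mathsf{Wgt}$. No algorithm distinguishes the games of this class with value in $[0,\gamma]$ from those with value in $[1-\gamma,1]$. In particular, for no $\epsilon<1/2$ is there an algorithm computing an $\epsilon$-approximation of the value.*

**Theorem 5 (No computable convergence speed).** *The finite values of games in $\mathsf{Upd}$ are exactly the right-c.e. reals in $[0,1]$, and the same holds for $\mathsf{Wgt}$. Each of these two classes contains a game for which no computable function of $n$ bounds the number of iterations needed to reach precision $1/n$.*

### 4.1 Computing with noisy registers

Our **two-counter machines** have increments, decrements guarded by a zero test, free (nondeterministic) choices, the outputs `out 0` and `out 1`, and `halt`. Let $L(M)$ be the set of words output by the halting runs of $M$ from zero counters. Every computably enumerable subset of $\{0,1\}^*$ has this form, and emptiness of $L(M)$ is undecidable even for machines without outputs [14, 15].

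**Definition 6.** A **register program** is a finite control graph with real registers, initially 0. Besides free choices, outputs and `halt`, it has assignments $r\leftarrow s$, where $s$ is a register or the constant 0, and tests $r<s$ between distinct registers. An execution is **$B$-noisy** if:

- each assignment $r\leftarrow s$ gives $r$ a value in $[s+1,\,s+B]$;
- each test $r<s$ answers *yes* only if $r\le s+B$, and *no* only if $r\ge s-B$.

**Lemma 7 (Noise does not prevent computation).** *Given a two-counter machine $M$ and an integer $B\ge1$, one can compute a program $P_{M,B}$ with seven registers, each written before it is read, such that:*

1. *every halting $B$-noisy execution outputs a word of $L(M)$;*
2. *for every $\omega\in L(M)$, there are a sequence of free choices and a bound $\Lambda$ such that every maximal $B$-noisy execution making these choices halts within $\Lambda$ instructions and outputs $\omega$.*

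*If $M$ has no outputs, neither has $P_{M,B}$.*

*Proof idea.* Two nested loops map $r$ into $[2^r,2^{Ar}]$ for a constant $A$. Whatever the noise, this raises the height of $r$, seen as a tower of exponentials, by exactly one. We store counters as differences of heights. See Appendix B.1. ∎

### 4.2 Playing on the unit interval

Fix a machine $M$ and an integer $R\ge3$. We describe an untimed game $\Gamma_{M,R}$ with thirteen variables in $[0,1]$:

- a pointer $p$ and the constant $e=1$;
- a mark $m_r$ for each of the seven registers of $P_{M,R^2}$;
- auxiliary variables $y,y',a,b$.

The mark of the constant 0 is $m_0=e$. To **pay** an interval is to incur its length as a cost. Infinite plays cost $+\infty$.

We view $[p,e]$ as a circle by identifying its endpoints. When $p\le a\le b\le e$, it consists of two complementary **arcs**, $[a,b]$ and $[p,a]\cup[b,e]$. One is *charged* and the other is *free*, and the finite control records which is which. Cutting an arc at one of its points gives two arcs of the same forms, and every arc can be cut into equal halves.

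> **The game $\Gamma_{M,R}$.** Initially $p=0$. The game proceeds in rounds.
>
> **Start of a round.** Min may *quit*: she pays $[p,e]$ and the play stops. Otherwise, set every $m_r:=e$, set $a:=p$ and $b:=p$, and declare $[a,b]$ charged. Then run $P_{M,R^2}$ from its beginning, as follows.
>
> **Free choice.** Min chooses.
>
> **Test $r<s$.** Min names a true inequality among $m_s\le m_r$ (answer *yes*) and $m_r\le m_s$ (answer *no*).
>
> **Assignment $r\leftarrow s$.** Set $y:=p$. Up to $R-1$ times, Min picks $y'\in[y,m_s]$ and Max does one of the following.
> - He *accepts*: $m_r:=y'$, and the assignment is complete.
> - He *challenges*: Min pays $[y,y']$, then $p:=m_s$, and the round ends.
> - He *passes*: $y:=y'$.
>
> After $R-1$ passes, Min pays $[y,m_s]$, then $p:=m_s$, and the round ends. This also counts as a challenge.
>
> **`out 0`.** Min cuts the charged arc at a point $y$. Max chooses which part is the new charged arc.
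>
> **`out 1`.** Min cuts the free arc at a point $y$. Max chooses which part is the new free arc.
>
> **`halt`.** Min pays the charged arc and the play stops.

Every variable read during a round lies in $[p,1]$. A challenge costs at most the resulting increase of $p$, and a final payment costs at most $1-p$. Thus the payments along any run total at most 1.

For a binary word $\omega$, define $q(\omega)$ to be 0 on the empty word, and let $q(\omega\beta)=(q(\omega)+\beta)/2$ for $\beta\in\{0,1\}$. The range of $q$ is the set of dyadic rationals in $[0,1)$. Let
$$\alpha_M=\inf\{q(\omega):\omega\in L(M)\},$$
with $\alpha_M=1$ if $L(M)$ is empty.

**Lemma 8 (Value of the interval game).** *The value $V$ of $\Gamma_{M,R}$ satisfies*
$$\min(1-2/R,\ \alpha_M)\ \le\ V\ \le\ \max(1/R,\ \alpha_M).\tag{1}$$

*Proof idea.* A register is encoded on a logarithmic scale by the distance from its mark to $p$. If Min cuts evenly, a challenge costs a fraction $1/R$ of the interval it consumes. If she exceeds the permitted noise, Max obtains a fraction at least $1-2/R$. The consumed interval may be tiny, but Min must then start again, and eventually she has to account for all of $[0,1]$. See Appendix B.2. ∎

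### 4.3 Back to timed games

**Lemma 9 (Implementing the interval game).** *Given $M$ and $R\ge3$, one can compute a game in $\mathsf{Upd}$ and a game in $\mathsf{Wgt}$ whose values satisfy (1).*

*Proof idea.* With updates, $p$ is the current date and the other variables are future dates. Without updates, each elementary step takes one time unit, during which the clocks wrap around. See Appendix B.3. ∎

**Lemma 10 (One random delay).** *Given $M$ without outputs and $R\ge3$, one can compute a game in $\mathsf{Rnd}$ whose value lies in $[0,1/R]$ if $L(M)\ne\emptyset$, and in $[1-1/R,1]$ otherwise.*

*Proof idea.* Registers are encoded by the lengths of past intervals. A random delay ranging over two such intervals measures their ratio, however short they are, so a single round suffices. See Appendix B.4. ∎

*Proof of Theorem 4.* Take $R$ with $2/R\le\gamma$, and let $M$ have no outputs. Then $\alpha_M=0$ if $L(M)\neq\emptyset$, and $\alpha_M=1$ otherwise. In each class, Lemmas 9 and 10 give a game with value in $[0,\gamma]$ in the first case and in $[1-\gamma,1]$ in the second. Distinguishing them would decide emptiness of $L(M)$. An $\epsilon$-approximation would distinguish them whenever $\gamma<1/2-\epsilon$. ∎

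*Proof of Theorem 5.* One inclusion is Corollary 3. The values 0 and 1 are trivially attained. Let $\alpha\in(0,1)$ be right-c.e. The set $\{\omega:q(\omega)>\alpha\}$ is computably enumerable, so it equals $L(M)$ for some $M$, and $\alpha_M=\alpha$. Choose $R$ with $1/R\le\alpha\le1-2/R$. Lemma 9 then gives games of value exactly $\alpha$.

Some right-c.e. reals in $(0,1)$ are not computable [16]. For the corresponding games, a computable bound on the number of iterations would make the value computable. ∎

## Conclusion

Time-bounded WTGs are approximable, but they cease to be so if Min can choose the value of a clock, or if one delay is random. Bounding only the weighted time is not sufficient either. For $\mathsf{Upd}$ and $\mathsf{Wgt}$, the Lipschitz bound of [17] and the convergence of value iteration both survive, and what is lost is a computable speed.

We have not tried to minimise the number of clocks, and we leave open how many each extension needs. We also do not know what happens when only Max may use updates.

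## References

1. S. Akshay, P. Bouyer, S. N. Krishna, L. Manasa, A. Trivedi. Stochastic timed games revisited. MFCS 2016. arXiv:1607.05671.
2. R. Alur, D. Dill. A theory of timed automata. *Theoret. Comput. Sci.* 126, 1994.
3. M. Bojańczyk, S. Lasota. A machine-independent characterization of timed languages. ICALP 2012.
4. P. Bouyer, C. Dufourd, E. Fleury, A. Petit. Updatable timed automata. *Theoret. Comput. Sci.* 321, 2004.
5. P. Bouyer, V. Forejt. Reachability in stochastic timed games. ICALP 2009.
6. P. Bouyer, S. Jaziri, N. Markey. On the value problem in weighted timed games. CONCUR 2015.
7. T. Brihaye, V. Bruyère, J.-F. Raskin. On optimal timed strategies. FORMATS 2005.
8. T. Brihaye, G. Geeraerts, S. N. Krishna, L. Manasa, B. Monmege, A. Trivedi. Adding negative prices to priced timed games. CONCUR 2014. arXiv:1404.5894.
9. D. Busatto-Gaston, B. Monmege, P.-A. Reynier. Symbolic approximation of weighted timed games. FSTTCS 2018. arXiv:1812.01062.
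10. R. Freivalds. Probabilistic two-way machines. MFCS 1981.
11. Q. Guilmant, J. Ouaknine. Inaproximability in weighted timed games. CONCUR 2024.
12. Q. Guilmant, J. Ouaknine, I. Vialard, A. Wuttke. (Un)Decidability of two-clock weighted timed games. arXiv:2507.10550.
13. T. Henzinger, P. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *J. Comput. Syst. Sci.* 57, 1998.
14. J. Hopcroft, J. Ullman. *Introduction to Automata Theory, Languages, and Computation*, Chapter 7. Addison-Wesley, 1979.
15. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. E. Specker. Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symb. Logic* 14, 1949.
17. I. Vialard, J. Ouaknine. Approximating the value of time-bounded weighted timed games. arXiv:2610.21487, 2026.

## A Proofs of Section 3

We prove Theorem 2.

**Warps.** A *warp* is a piecewise-affine increasing bijection $h:\mathbb R\to\mathbb R$ with $h(0)=0$ and $h(t+1)=h(t)+1$. For every integer $n$ and comparison $\bowtie$,
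$$t-s\bowtie n\iff h(t)-h(s)\bowtie n.\tag{2}$$

Describe a run from $(\ell,\nu)$, starting at date 0, by its transitions, their dates, and the *origins* of its clocks. A clock with origin $s$ has value $t-s$ at date $t$. The initial origin of $x$ is $-\nu(x)$. A reset at date $t$ moves the origin to $t$, and an update moves it to a chosen point of $[t-1,t]$.

By (2), applying $h$ to all dates and origins gives a valid run. This is a bijection from the runs starting in $(\ell,\nu)$ to those starting in $(\ell,\nu_h)$, where $\nu_h(x)=-h(-\nu(x))$. It preserves transitions and prefixes, so it maps strategies to strategies.

**Multiplicity.** Let $\rho$ be a finite run from a reachable configuration. For $\theta\in[0,1)$, let $\mu(\theta)$ be the number of integers $n$ such that $\rho$ is waiting in a location of non-zero weight at date $\theta+n$. This is a step function. We claim that $\mu\le\mathcal T$ except at finitely many points.

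Suppose otherwise, and prefix $\rho$ with a run from $(\ell_0,\mathbf 0)$. This shifts its dates by a constant, so the longer run has multiplicity at least $\lfloor\mathcal T\rfloor+1$ on some interval $K\subset(0,1)$ of positive length. Choose a warp for which $h(K)$ has length close to 1. Since $\mathbf 0_h=\mathbf 0$, the warped run starts in the initial configuration. It spends at least $(\lfloor\mathcal T\rfloor+1)|h(K)|>\mathcal T$ time units in weighted locations, a contradiction.

**Continuity.** Let $(\ell,\nu)$ and $(\ell,\nu')$ be reachable, with $\nu,\nu'$ in the same region, and let $\delta=\|\nu-\nu'\|_\infty$. Set $h(n)=n$ and $h(n-\nu(x))=n-\nu'(x)$ for all integers $n$ and clocks $x$, and interpolate affinely. Region equivalence makes $h$ a warp, and $\nu_h=\nu'$.

The function $h(t)-t$ vanishes at 0 and 1. It has at most $d$ breakpoints in between, and its absolute value at each is at most $\delta$. Thus $\int_0^1|h'-1|\le2d\delta$. Warping therefore changes the weight of a finite run by at most
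$$w_{\max}\int_0^1\mu(\theta)\,|h'(\theta)-1|\,d\theta\ \le\ 2\mathcal Tw_{\max}d\,\delta.$$
It also preserves the number of moves and whether a goal is reached. This proves the first statement.

**Convergence.** Let $U=\lim_k\mathsf{opt}_k$, so that $U\ge\mathsf{Val}$. There are finitely many reachable pairs of a location and a region. On each, either every $\mathsf{opt}_k$ is $+\infty$, or the sequence is eventually finite, non-negative and equi-Lipschitz on a bounded set. In the latter case it converges uniformly, and $U$ is bounded there.

For each $\eta>0$, some $k$ thus satisfies $\mathsf{opt}_k\le U+\eta$ on all reachable configurations. Then $U\le F(\mathsf{opt}_k)\le F(U)+\eta$. Hence $U\le F(U)$.

The weights of single moves and the finite values of $U$ are bounded. So, from a configuration where $U=+\infty$, every move of Min and some move of Max keep $U$ infinite. From there Max avoids the goals forever.

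Where $U$ is finite, every move of Min satisfies
$$\text{weight of the move}+U(\text{target})\ \ge\ U(\text{source}),$$
and Max can satisfy this inequality up to $\eta2^{-j}$ at his $j$-th move, for $j\ge1$. Summing along a play that reaches a goal gives a weight of at least $U-\eta$. Hence $\mathsf{Val}\ge U$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 7

The registers are $r_0,r_1,r_2,u,v,i,j$. We write $Q^n$ for $n$ consecutive copies of a program fragment $Q$.

**Loops.** For a fragment $Q$ that modifies neither $s$ nor $i$, let
$$\mathsf{Loop}(s,i,Q):\qquad i\leftarrow0;\quad\textbf{while } i<s\textbf{ do }\{\,i\leftarrow i;\ Q\,\}.$$
After $n$ iterations, $n+1\le i\le(n+1)B$. The answer *yes* then requires $n+1\le s+B$, and the answer *no* requires $n\ge s/B-2$. If $s\ge4B$, the total number $n$ of iterations therefore satisfies
$$s/(2B)\le n\le2s.\tag{3}$$

**Multiplication.** Let
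$$\mathsf{Mul}:\qquad v\leftarrow0;\quad\mathsf{Loop}\big(u,j,(v\leftarrow v)^{4B}\big);\quad u\leftarrow v.$$
The new value of $u$ is a sum of $4Bn+2$ increments, each in $[1,B]$. If $u\ge4B$, then by (3) this value lies in $[2u,\,8B^2u+2B]\subseteq[2u,\,9B^2u]$.

**Exponentiation.** For $r\in\{r_0,r_1,r_2\}$, let
$$\mathsf{Exp}(r):\qquad u\leftarrow0;\quad(u\leftarrow u)^{4B};\quad\mathsf{Loop}\big(r,i,\mathsf{Mul}^{2B}\big);\quad r\leftarrow u.$$
Suppose $r\ge4B$. The loop starts with $u\in[4B,5B^2]$, and by (3) it executes $\mathsf{Mul}$ between $r$ and $4Br$ times. The new value of $r$ is thus at least $2^r$. Since $9B^2\le2^{4B}$, it is at most
$$5B^2(9B^2)^{4Br}+B\ \le\ (9B^2)^{5Br}\ \le\ 2^{Ar},\qquad\text{where }A=20B^2.$$

**Heights.** Choose an integer $\tau_0\ge4B$ with $2^{\tau_0}\ge2AB\tau_0$. Put
$$\tau_{n+1}=2^{\tau_n},\qquad I_n=[\tau_n,\ \tau_{n+1}/(2A)].$$
A register has *height* $n$ if its value lies in $I_n$. We use three facts.

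- The fragment $r\leftarrow0;\ (r\leftarrow r)^{\tau_0-1}$ produces a value in $[\tau_0,B\tau_0]\subseteq I_0$.
- $\mathsf{Exp}$ maps $I_n$ into $I_{n+1}$. Indeed, the result is at least $2^{\tau_n}=\tau_{n+1}$. Since $\tau_{n+1}\ge2A$, it is at most
$$2^{\tau_{n+1}/2}=\tau_{n+2}/2^{\tau_{n+1}/2}\le\tau_{n+2}/2^{A}\le\tau_{n+2}/(2A).$$
- The gap between $I_n$ and $I_{n+1}$ is at least $\tau_{n+1}/2>B$. A test between registers of different heights is therefore answered correctly.

**Simulation.** Suppose that $M$ has counter values $n_1,n_2$ and has performed $k$ decrements. We maintain $r_0,r_1,r_2$ at the respective heights
$$2k+1,\qquad2(k+n_1),\qquad2(k+n_2).$$

To initialise, bring all three registers to height 0 and apply $\mathsf{Exp}(r_0)$. To increment $n_1$, apply $\mathsf{Exp}(r_1)^2$. To decrement it, apply $\mathsf{Exp}(r_0)^2;\mathsf{Exp}(r_2)^2$. The heights of $r_0$ and $r_1$ have different parities, so the test $r_1<r_0$ answers *yes* exactly when $n_1=0$. The second counter is symmetric. Free choices, outputs and `halt` are copied from $M$.

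Every $B$-noisy execution thus follows the run of $M$ determined by its free choices. Along a fixed halting run of $M$ the heights are bounded, so (3) bounds the length of the execution independently of the noise. ∎

### B.2 Proof of Lemma 8

Let $\kappa=R/(R-1)$ and $B=R^2$. Bernoulli's inequality gives $\kappa^B\ge R$. In a round with $p<1$, interpret the register $r$ as
$$\log_\kappa\frac{1-p}{m_r-p}.$$
During an assignment $r\leftarrow s$, write $\Delta=m_s-p$ and $\lambda=(y'-p)/\Delta$. Call the proposal $y'$ *moderate* if $1/R\le\lambda\le1-1/R$.

Accepting a moderate proposal keeps $m_r>p$ and gives $r$ the value $s+\log_\kappa(1/\lambda)\in[s+1,s+B]$. Tests are exact except for ties. Hence a round follows a $B$-noisy execution as long as all accepted proposals are moderate.

**Upper bound.** If $L(M)=\emptyset$, Min quits at once and pays 1. Otherwise, fix $\omega\in L(M)$ and $\eta>0$, and take the choices and the bound $\Lambda$ from Lemma 7.

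At the start of a round, Min quits if $1-p\le\eta$. Within a round she makes the given free choices and cuts arcs into equal halves. Her $k$-th proposal in an assignment is $y'=p+k\Delta/R$.

All her proposals are moderate, so each round ends within $\Lambda$ instructions. A challenge costs $\Delta/R$ and advances $p$ by $\Delta\ge\eta R^{-\Lambda}$. There are therefore finitely many rounds, and the cost accumulated at the start of each is exactly $p/R$.

The final payment is at most $\eta$ if she quits, and is $q(\omega)(1-p)$ if the program halts. The total is at most $\max(1/R,q(\omega))+\eta$. Taking the infimum over $\omega$ and $\eta$ gives the upper bound.

**Lower bound.** Let $\theta=\min(1-2/R,\alpha_M)$. We show that Max can keep the accumulated cost at least $\theta p$ at the start of every round. Once $p=1$ he has secured $\theta$, so assume $p<1$.

Max passes if $\lambda<1/R$, accepts moderate proposals, and challenges if $\lambda>1-1/R$. Throughout an assignment, this keeps $y-p<\Delta/R$. The interval paid in a challenge, including one that follows $R-1$ passes, therefore has length at least $(1-2/R)\Delta$. Since $p$ advances by $\Delta$, the invariant is preserved.

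At `out 0`, Max keeps the longer part charged. At `out 1`, he keeps the shorter part free. By induction, after the output $\omega$ the charged arc has length at least $q(\omega)(1-p)$.

An infinite play costs $+\infty$. If Min quits, she pays $1-p$. If the program halts, its output belongs to $L(M)$ by Lemma 7, so she pays at least $\alpha_M(1-p)$. In every case the total is at least $\theta$. ∎

### B.3 Proof of Lemma 9

The game $\Gamma_{M,R}$ is a finite control graph. Its elementary steps are finite choices by either player, stopping, and the following, where $x,x',x''$ are distinct variables:

- copy $x:=x'$;
- let Min pick $x\in[x',x'']$;
- let Min name a true inequality between $x$ and $x'$;
- pay $[x,x']$.

In every run, the endpoints of these intervals are in the stated order.

**The game in $\mathsf{Upd}$.** Between payments, the current date is $p$. Each of the twelve variables $x\ne p$ is represented by a clock $\hat x=1-(x-p)$, which reaches 1 at date $x$. The clock $\hat e$ is never modified, and every transition has the guard $\hat e\le1$. The time bound is therefore 1.

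A thirteenth clock $c$ is reset by every transition. A transition guarded by $c=0$ is called *urgent*. Unless stated otherwise, transitions are urgent and weights are 0. To exclude deadlocks, every non-goal location of Min has an urgent transition to a sink with an urgent self-loop.

Let $\mathsf{at}(x)$ denote the guard $\hat x=1$, and $\mathsf{by}(x)$ the guard $\hat x\le1$. For $x=p$, both denote $c=0$.

A *claim* $x\le x'$ is a location where Max either lets the play continue or disputes. A dispute leads to a location of Min with a transition to the goal, not necessarily urgent, guarded by $\mathsf{at}(x)\wedge\mathsf{by}(x')$. If the claim is false, Min can only enter the sink. If it is true and $p\le x\le1$, she reaches the goal at no further cost.

The elementary steps are implemented as follows.

- Finite choices are urgent transitions of the appropriate player, and stopping enters the goal.
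- Picking $x\in[x',x'']$ is the update $\hat x:\le1$, followed by the claims $x'\le x$ and $x\le x''$. A copy into a variable other than $p$ is the same, with $x''=x'$.
- Naming an inequality is a choice of Min followed by the corresponding claim.
- To pay $[x,x']$, Min waits with weight 0 until $\mathsf{at}(x)$, and then with weight 1 until $\mathsf{at}(x')$. The two intervals of an arc are paid from left to right.
- The copy $p:=m_s$ only occurs just after paying a subinterval of $[p,m_s]$. Min waits with weight 0 until $\mathsf{at}(m_s)$.

When $p$ advances, some clocks may exceed 1. This is harmless, because every variable other than $p$ and $e$ is reassigned in the next round before it is read.

Max can dispute the first false claim and otherwise follow his strategy from Appendix B.2. This gives the lower bound in (1). Min can follow her strategy from Appendix B.2, making only true claims. A dispute then ends the play at the cost accumulated so far, which is $p/R\le1/R$. This gives the upper bound.

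**The game in $\mathsf{Wgt}$.** We use one clock per variable and a fourteenth clock $z$. Between steps, $z=0$ and every other clock equals its variable. An initial transition, guarded by $z=1$, resets all clocks except $e$. Finite choices and stopping are transitions guarded by $z=0$.

Every other step is a *lap* of one time unit, in locations of Min. Call a variable *kept* if the step does not assign it. Each kept variable $x$ has an *event*, which is a transition with guard $x=1$ that resets $x$. The location records which events have occurred and in what order. Each event occurs exactly once.

All transitions of the lap also require $z\le1$, and $x\le1$ for every kept $x$. After all events, a transition guarded by $z=1$ resets $z$ and ends the lap. A kept variable of value $\xi$ thus has its event at time $1-\xi$ in the lap, and has value $\xi$ again at the end. Larger variables have earlier events, and Min orders ties.

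- For $x:=x'$, the event of $x'$ also resets $x$.
- For picking $x\in[x',x'']$, there is an extra event, with no additional guard, that resets $x$. It must follow the event of $x''$ and precede that of $x'$. The possible new values of $x$ form exactly $[x',x'']$.
- For a comparison, the next step depends on which of the two events came first.
- For paying $[x,x']$, the locations where the event of $x'$ has occurred and that of $x$ has not are given weight 1.

All other weights are 0.

There is no deadlock. An earliest pending event of a kept variable can always be taken, unless it is the event of $x'$ in a pick and the extra event has not occurred. In that case, either the event of $x''$ is due at the same time, or the extra event is enabled immediately.

Clocks never exceed 2. A lap paying $[x,x']$ spends exactly $x'-x$ time units in weighted locations, and any prefix of it spends at most that long. The weighted time is thus at most 1. Apart from the order of simultaneous events, both players have the same choices as in $\Gamma_{M,R}$, so the two games have the same value. ∎

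### B.4 Proof of Lemma 10

Let $N=2R^3$ and $B=\lceil\log_2(NR)\rceil$. The game runs $P_{M,B}$ once.

**Intervals.** A clock $z$ is never reset, and all transitions require $z\le2$. A clock $c$ is reset by every transition. Before the random delay, time passes only when Min produces a *piece*, by taking a transition guarded by $c>0\wedge z<1$. Such a delay is always available. All other non-random transitions require $c=0$.

An interval of dates $J\subseteq[0,1)$ is stored by two clocks $f_J$ and $g_J$, reset at its left and right endpoints respectively. The guard $f_J\ge1\wedge g_J\le1$ then holds exactly at the dates in $1+J$.

Let $J$ and $K$ be stored intervals with disjoint interiors. The *dispute* $(J,K)$ is a random location with two transitions to the goal. The first is enabled on $1+J$ and has weight 1. The second is enabled on $1+K$ and has weight 0. The expected weight is $|J|/(|J|+|K|)$, which is
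$$\text{at most }1/R\ \text{ if }|J|\le|K|/R,\qquad\text{at least }1-1/R\ \text{ if }|J|\ge R|K|.\tag{4}$$

A *block* $J$ is the union of $N$ consecutive pieces. Max selects one of them as its *sample* $\check J$. He selects online: the first candidate is retained, and after each later one he decides whether it replaces the retained one.

**The game.** Initially, Min may resign at cost 1. Otherwise she produces a block $J_0$. Each written register $r$ owns a block $J_r$ and has the value $\log_2(|J_0|/|J_r|)$. The constant 0 owns $J_0$.

- For $r\leftarrow s$, Min produces $2R$ consecutive blocks, with union $H$. Max selects one of them, $J$, online. He may then enter the dispute $(H,J_s)$ or the dispute $(\check J_s,J)$. If he does not, $J$ becomes $J_r$.
- For a test $r<s$, Min announces the answer. Max may enter the dispute $(\check J_s,J_r)$ after *yes*, and the dispute $(\check J_r,J_s)$ after *no*.
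- Min makes the free choices, and `halt` enters the goal at cost 0.

The intervals to be stored are the eight owned blocks, the retained block, the current block, the samples of these ten blocks, the current piece, and $H$. These 22 intervals use 44 clocks, whose roles are recorded in the location. With $z$ and $c$, this makes 46 clocks. The value lies in $[0,1]$, since Min can resign.

**If $L(M)\neq\emptyset$.** Take the choices and the bound $\Lambda$ from Lemma 7. Min makes these choices, divides every block equally, and answers tests truthfully. She takes $|J_0|=1/(\Lambda+2)$. For $r\leftarrow s$, she produces blocks of length $|J_s|/(2R^2)$.

Every increment equals $\log_2(2R^2)\in[1,B]$, so the execution is $B$-noisy and halts within $\Lambda$ instructions. It lasts at most $(\Lambda+1)|J_0|<1$ time units, so all her delays are valid.

In an assignment, $|H|=|J_s|/R$ and $|\check J_s|=|J|/R$. After a truthful *yes*, $|\check J_s|\le|J_r|/N$, and symmetrically after *no*. By (4), every dispute costs at most $1/R$. The value is therefore at most $1/R$.

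**If $L(M)=\emptyset$.** Max selects a longest piece of each block, so that $|J|\le N|\check J|$. In each assignment he selects a shortest block. He enters a dispute $(J,K)$ as soon as one is offered with $|J|\ge R|K|$, which by (4) gives him at least $1-1/R$.

Suppose that this never happens and that Min does not resign. Each assignment then satisfies
$$|J|\le\frac{|H|}{2R}<\frac{|J_s|}{2}\qquad\text{and}\qquad|J_s|\le N|\check J_s|<NR\,|J|,$$
so its increment lies in $[1,B]$. Each answer *yes* satisfies $|J_s|<NR\,|J_r|$, hence $r\le s+B$. Symmetrically, each answer *no* satisfies $r\ge s-B$.

The execution is thus $B$-noisy. By Lemma 7 it never halts, so the play has weight $+\infty$. The value is therefore at least $1-1/R$. ∎
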